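# A Counting Proof of the Certified Intersection Size of PORE

Claude

*Autonomous unpublished manuscript*

## Abstract

PORE, due to Jia, Liu, Hu, and Gong, defends a recommender system against fake users by voting among base recommender systems trained on subsets of the users. Its main theorem gives a number $r$ such that at least $r$ items of a prescribed set are recommended under every attack with at most $e$ fake users. The original proof develops a Neyman–Pearson lemma for multiple functions and applies it three times. We prove the same theorem with one count and one pigeonhole step. The key fact is that fake users add a bounded number of votes and remove none. The proof uses no auxiliary lemma, and it covers randomized base algorithms and arbitrary tie-breaking.

## 1 Introduction

A recommender system learns from rating scores supplied by its users. An attacker who can open accounts therefore controls part of the training data and can influence what genuine users are shown. This is called a *data poisoning attack*. A defense tested only against known attacks may fail against the next one, which motivates guarantees that hold for all attacks of a given size.

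Jia et al. [6] obtained such a guarantee with PORE, an application of bagging [1]. Their Theorem 1 turns bounds on the clean vote shares of the items into a *certified intersection size*. Their proof treats the clean and poisoned subsamples as two distributions in a hypothesis test. It generalizes the Neyman–Pearson lemma [11], constructs three families of extremal regions, and bounds both sides of a min–max inequality over sets of items.

**Our work:** We give a direct proof of this theorem by counting votes. PORE has one voter for each set of $s$ users. After an attack, every original voter is still present and votes as before, so the attacker controls only the new voters. If the guarantee fails, many outside items must have caught up with a strong item of the prescribed set. The constraint in the theorem says that the new voters have too few votes to achieve this.

This paper contributes the following:

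- We prove Theorem 1 of [6] at full strength by an elementary argument.
- We observe that the same argument certifies a constraint with no rounding and with the two original bounds merged into one.

## 2 Background

### 2.1 Recommender Systems

We keep the notation of [6]. A *rating-score matrix* $\mathbf M$ has one row for each of $n$ genuine users and one column for each item in a set $\mathcal I$ of size $m$. Fix $1\le s\le n$. A *submatrix* consists of the rows of $s$ distinct users, and we identify it with that set of users.

A *base algorithm* $\mathcal A$ trained on a submatrix $\mathbf Z$ recommends a set $\mathcal A(\mathbf Z,u)$ of at most $N'$ items to a user $u$, where $N'\ge1$. As in [6], this set is empty when $u$ is not in $\mathbf Z$. The algorithm may be randomized, with an output distribution determined by $\mathbf Z$ and $u$.

### 2.2 Data Poisoning Attacks

An attack appends the rows of fake users to $\mathbf M$ and leaves the genuine rows unchanged. We write $\mathbf M'$ for the resulting matrix.

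## 3 Problem Formulation

**Threat model:** The attacker knows $\mathbf M$ and the algorithm, and appends at most $e$ rows with arbitrary rating scores. Let $\mathcal L(\mathbf M,e)$ be the set of matrices obtainable in this way.

**Provable robustness:** Fix a genuine user $u$ and any set of items $\mathcal I_u$, such as the items recommended to $u$ before the attack.

**Definition 1** ([6]). A recommender system algorithm $\mathcal T$ is *$(e,r)$-provably robust* for $u$ if

$$
\min_{\mathbf M'\in\mathcal L(\mathbf M,e)}|\mathcal I_u\cap\mathcal T(\mathbf M',u)|\ge r. \tag{1}
$$

## 4 Our Analysis of PORE

We recall the ensemble, state its guarantee, and then give a form of the guarantee that is easier to evaluate.

### 4.1 The Ensemble Recommender System

Put $B=\binom ns$. The *item probability* of an item $i$ is

$$
p_i=\frac1B\sum_{\mathbf Z}\Pr\big(i\in\mathcal A(\mathbf Z,u)\big), \tag{2}
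$$

where $\mathbf Z$ ranges over the submatrices of $\mathbf M$ and the probability is over the randomness of $\mathcal A$. The *poisoned item probability* $p_i'$ is the corresponding average over the submatrices of $\mathbf M'$. The output $\mathcal T(\mathbf M',u)$ of PORE consists of the $N\le m$ items with the largest $p_i'$. Ties may be broken in any way.

### 4.2 Deriving the Certified Intersection Size

**Overview of the derivation:** Measure votes in units of $B$, so that item $i$ starts with $p_i$. In these units the new voters have total weight at most $\sigma$, the constant in the theorem below. Any $c$ items can therefore gain at most $\min(c,N')\,\sigma$ in total. If fewer than $r$ items of $\mathcal I_u$ are recommended, then one of its $r$ strongest items has lost to at least $N-r+1$ outside items. Adding up the votes of $c$ of these winners gives a contradiction.

**Notation:** Let $\mathcal I_u=\{\mu_1,\dots,\mu_k\}$ and $\mathcal I\setminus\mathcal I_u=\{j_1,\dots,j_{m-k}\}$. We are given bounds

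$$
p_i\ge\underline p_i\quad(i\in\mathcal I_u),\qquad p_j\le\overline p_j\quad(j\notin\mathcal I_u), \tag{3}
$$

and we index the items so that $\underline p_{\mu_1}\ge\underline p_{\mu_2}\ge\cdots$ and $\overline p_{j_1}\ge\overline p_{j_2}\ge\cdots$. For a candidate size $r$, put $w=N-r+1$. For $1\le c\le w$, put

$$
\mathcal H_c=\{j_{w-c+1},\dots,j_w\},\qquad \overline p_{\mathcal H_c}=\sum_{j\in\mathcal H_c}\overline p_j,\qquad v_1=j_w .
$$

Thus $\mathcal H_c$ is the last $c$ of the first $w$ outside items, and $\mathcal H_1=\{v_1\}$. If there are fewer than $w$ outside items, then (1) holds automatically, and we regard the constraints below as satisfied.

**Theorem 1** (Jia et al. [6, Theorem 1]). *Assume (3). Let $n'=n+e$ and*

$$
\sigma=\frac{s}{n'}\cdot\frac{\binom{n'}s}{\binom ns}-\frac sn,\qquad
\underline p^*_{\mu_r}=\frac{\lfloor B\,\underline p_{\mu_r}\rfloor}{B},\qquad
\overline p^*_{\mathcal H_c}=\frac{\lceil B\,\overline p_{\mathcal H_c}/N'\rceil}{B},\qquad
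\overline p^*_{v_1}=\frac{\lceil B\,\overline p_{v_1}\rceil}{B}.
$$

*Let $r$ be the largest integer in $\{1,\dots,\min(k,N)\}$ for which*

$$
\underline p^*_{\mu_r}>\min\left(\min_{1\le c\le N-r+1}\frac{N'(\overline p^*_{\mathcal H_c}+\sigma)}{c},\ \ \overline p^*_{v_1}+\sigma\right), \tag{4}
$$

*or let $r=0$ if there is none. Then PORE satisfies (1).*

*Proof.* The complete argument is in Appendix A. ∎

### 4.3 Computing the Certified Intersection Size

The rounded quantities enter our proof only in its last step, where they weaken an inequality already established. They can therefore be dropped. We can also cap the total clean vote of the outside items by

$$
\beta=\frac{N's}{n}-\sum_{i\in\mathcal I_u}\underline p_i .
$$

**Corollary 1.** *Assume (3) and let $1\le r\le\min(k,N)$. PORE satisfies (1) if some $c\in\{1,\dots,N-r+1\}$ has*

$$
c\,\underline p_{\mu_r}>\min(\overline p_{\mathcal H_c},\beta)+\min(c,N')\,\sigma. \tag{5}
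$$

*Proof.* The argument is in Appendix B. ∎

The certification algorithm of [6] caps $\overline p_{\mathcal H_c}$ at $N'-\sum_{i\in\mathcal I_u}\underline p_i$. That number is at least $\beta$, so the corollary covers this refinement too.

## 5 Evaluation

**Compared proof:** The only earlier proof of Theorem 1 that we know is the one in [6, Appendix A]. The table lists what each proof needs.

| Task | Proof in [6] | Our proof |
|---|---|---|
| Relate clean and poisoned votes | A two-part Neyman–Pearson lemma for multiple functions | Split one finite sum |
| Bound the poisoned votes | Three applications of the lemma, each with its own regions | Read both bounds off that sum |
| Handle discreteness | Round the bounds so that regions of exactly that mass can be chosen | Not needed |
| Select the competing items | A min–max and a max–min over families of item sets | One pigeonhole step |
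| Obtain the two terms of (4) | Two separate derivations | One inequality |

**Boundary cases:** The regions in [6] are built from subsets of prescribed mass inside an event of probability $s/n$. Upper bounds that call for a larger mass would need a separate comment there. Our proof constructs no regions, so it treats all bounds satisfying (3) alike. It also handles attacks with fewer than $e$ fake users explicitly.

## 6 Related Work

**Certificates from likelihood ratios and divergences:** Jia, Cao, and Gong [4] certified bagging for classifiers with the Neyman–Pearson lemma. Lai et al. [8] carried the framework of PORE over to a different smoothing distribution, with fake users of bounded degree. Their basic certificate comes from a linear program over regions of constant likelihood ratio. Rose and Oprea [12] recover the bagging certificate from a convex program with $f$-divergence constraints, for a single predicted label and an attacker who replaces examples. None of these results is Theorem 1.

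**Certificates for several labels:** Bounding the weakest of $c$ competitors by their average comes from the top-$k$ certificate of Jia et al. [5]. Arguing from a small intersection to $N-r+1$ outside winners comes from MultiGuard [7]. Both ideas are used in [6], and we keep both.

**Elementary certificates:** Separating the samples that meet the corruption from those that avoid it is also an existing idea. Levine and Feizi [9] use it to bound the change in each class probability under randomized ablation, and theirs is the closest earlier argument to our first step. A bound for one item at a time yields only the second term of (4). Chen et al. [2] count attacker-controlled votes in a finite ensemble and certify it with an integer program. Hammoudeh and Lowd [3] certify top-$k$ plurality votes with a greedy algorithm. Manipulation and control of multi-winner elections are studied in social choice [10]. Our contribution is to show that vote counting gives all of Theorem 1, including its joint bound for arbitrary $N'$ and $N$.

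## 7 Discussion and Limitations

**Exact and sampled ensembles:** As in [6], Theorem 1 concerns the ensemble over all submatrices and takes valid bounds (3) as input. Estimating those bounds from sampled submatrices is a separate statistical task, which we do not revisit.

**Other attacks:** The proof relies on the attacker only adding users, which is the threat model of [6]. An attacker who edits or deletes genuine rows can also remove votes.

## 8 Conclusion and Future Work

The guarantee of PORE follows from counting the voters that an attack creates and comparing their votes with the number needed to displace an item. It would be interesting to find an equally short argument that benefits from a limit on the number of items each fake user rates.

## A Proof of Theorem 1

The case $r=0$ is trivial. Let $r\ge1$, and fix a matrix $\mathbf M'$ with $f\le e$ fake users.

**Counting the new votes:** The submatrices of $\mathbf M'$ are those of $\mathbf M$ together with those containing a fake user. Among the latter, only the ones containing $u$ recommend anything to $u$. They form a set $\mathcal F$ with

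$$
|\mathcal F|=\binom{n+f-1}{s-1}-\binom{n-1}{s-1}\le\binom{n'-1}{s-1}-\binom{n-1}{s-1}=\sigma B,
$$

where the last equality uses $\binom{a-1}{s-1}=\frac sa\binom as$. Rescaling does not change a ranking, so PORE ranks the items by

$$
q_i:=\frac{\binom{n+f}{s}}{B}\,p_i'=p_i+\frac1B\sum_{\mathbf Z\in\mathcal F}\Pr\big(i\in\mathcal A(\mathbf Z,u)\big).
$$

Each $\mathcal A(\mathbf Z,u)$ contains at most $\min(c,N')$ members of any set $S$ of $c$ items. Hence

$$
q_i\ge p_i\qquad\text{and}\qquad\sum_{j\in S}q_j\le\sum_{j\in S}p_j+\min(c,N')\,\sigma. \tag{6}
$$

**Applying the pigeonhole principle:** Suppose that fewer than $r$ items of $\mathcal I_u$ are recommended. Then some $\mu_l$ with $l\le r$ is left out, so every recommended item $j$ satisfies $q_j\ge q_{\mu_l}\ge p_{\mu_l}\ge\underline p_{\mu_r}$.

Also, at least $w=N-r+1$ recommended items lie outside $\mathcal I_u$. For any $1\le c\le w$, we can therefore choose a set $S$ of $c$ of them that avoids $j_1,\dots,j_{w-c}$. Among the outside items other than $j_1,\dots,j_{w-c}$, those in $\mathcal H_c$ have the $c$ largest upper bounds. Thus $\sum_{j\in S}p_j\le\overline p_{\mathcal H_c}$, and (6) gives

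$$
c\,\underline p_{\mu_r}\ \le\ \sum_{j\in S}q_j\ \le\ \overline p_{\mathcal H_c}+\min(c,N')\,\sigma\qquad(1\le c\le w). \tag{7}
$$

The left side is at least $c\,\underline p^*_{\mu_r}$. The right side is at most $N'(\overline p^*_{\mathcal H_c}+\sigma)$ for every $c$, and at most $\overline p^*_{v_1}+\sigma$ for $c=1$. So $\underline p^*_{\mu_r}$ is at most every term of the minimum in (4), a contradiction. ∎

## B Proof of Corollary 1

A fraction $s/n$ of the submatrices of $\mathbf M$ contain $u$, so (2) gives $\sum_{i\in\mathcal I}p_i\le N's/n$. Hence $\sum_{j\in S}p_j\le\beta$ for every $S\subseteq\mathcal I\setminus\mathcal I_u$.

Suppose that (1) fails. The derivation of (7) did not use (4), so it applies here, with $\min(\overline p_{\mathcal H_c},\beta)$ as the bound on $\sum_{j\in S}p_j$. The resulting inequality holds for every $c$ and contradicts (5). ∎
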